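# A Short Proof of Convergence for Independent Policy Gradient in Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Daskalakis, Foster and Golowich (2020): when two players independently run REINFORCE on separate timescales in a zero-sum stochastic game, the slower player learns a minimax policy. The algorithm, the assumptions and the $\epsilon^{-12.5}$ episode bound are those of the original. The proof applies one discounted regret inequality to each player, with a comparator given by a damped step of policy iteration. It needs no Moreau envelopes, gradient domination or nonsmooth analysis.

## 1 Introduction

In multi-agent reinforcement learning, the easiest method to deploy is often for each agent to run a single-agent algorithm and ignore the others. Such methods are hard to analyze, because each agent's environment changes as the other agents learn. Daskalakis, Foster and Golowich (2020), hereafter DFG, obtained the first finite-sample guarantee for policy gradient methods used in this way in zero-sum stochastic games. They showed that if one player learns much more slowly than the other, then the slow player's policies are nearly minimax on average.

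Their proof goes through nonsmooth optimization. It assigns each player a Moreau envelope, one of which changes every episode, and proves a separate descent lemma for each. It then establishes a gradient domination property of the game and transfers it to both envelopes. The transfer uses normal cones, Danskin's theorem, the density of points of differentiability, and a limit over enlarged domains.

In this paper we compare payoffs directly, using two observations. First, a player running gradient descent gains almost nothing by making a small change to its current policy and playing the result after a geometrically distributed delay. Second, a suboptimal policy always admits a small change that gains a fixed fraction of its suboptimality. Together these give one linear inequality per player, and the theorem follows from the two inequalities. Beyond elementary calculus and probability, we use only the minimax theorem for matrices, the contraction principle, and the nonexpansiveness of Euclidean projection.

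## 2 Preliminaries

We use the model of DFG. A game $\mathcal G$ consists of:

- finite sets $\mathcal S,\mathcal A,\mathcal B$ of states, min-player actions and max-player actions, of sizes $S,A,B$;
- rewards $R(s,a,b)\in[-1,1]$ and an initial distribution $\rho$;
- transition probabilities with $\sum_{s'}P(s'\mid s,a,b)\le 1-\zeta$, where $\zeta>0$. With the remaining probability, play stops.

Policies are points $p\in\mathcal X:=\Delta(\mathcal A)^S$ and $q\in\mathcal Y:=\Delta(\mathcal B)^S$, with components $p_s$ and $q_s$. A pair of policies generates a trajectory $(s_t,a_t,b_t,r_t)_{0\le t\le T}$. We write $V_\nu(p,q)=\mathbb E\sum_{t\le T}r_t$ when $s_0\sim\nu$, and abbreviate $V=V_\rho$. Note that $|V_\nu|\le1/\zeta$.

**Minimax value.** Let $\Phi(p)=\max_qV(p,q)$ and $V^\star=\min_p\Phi(p)$.

**Visitation distributions.** Let $m_\nu^{p,q}(s)$ be the expected number of visits to $s$ when $s_0\sim\nu$. Its total mass is at most $1/\zeta$. Let $d_{s_0}^{p,q}$ be $m_{s_0}^{p,q}$ normalized to a distribution, and let $d_\rho^{p,q}=\mathbb E_{s_0\sim\rho}\,d_{s_0}^{p,q}$. Then
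$$\rho\le m_\rho^{p,q}\le d_\rho^{p,q}/\zeta.\tag{1}$$

**Additional notation.** We write $M=\max\{A,B\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathcal P_{\mathcal Z}$ for Euclidean projection onto $\mathcal Z$.

## 3 Independent Learning

The players hold parameters $x\in\mathcal X$ and $y\in\mathcal Y$. With exploration rates $\varepsilon_x,\varepsilon_y\in(0,1]$, they play
$$\pi_x(a\mid s)=(1-\varepsilon_x)x_{s,a}+\varepsilon_x/A,\qquad \pi_y(b\mid s)=(1-\varepsilon_y)y_{s,b}+\varepsilon_y/B.$$
Put $f(x,y)=V(\pi_x,\pi_y)$. From a single trajectory they form the REINFORCE estimates (Williams, 1992)
$$g^x=\Big(\sum_{t\le T}r_t\Big)\sum_{t\le T}\nabla_x\log\pi_x(a_t\mid s_t),\qquad g^y=\Big(\sum_{t\le T}r_t\Big)\sum_{t\le T}\nabla_y\log\pi_y(b_t\mid s_t).$$
Neither estimate uses the opponent's actions. Starting from an arbitrary $(x_0,y_0)$, episode $i$ draws one trajectory under $(\pi_{x_i},\pi_{y_i})$ and sets
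$$x_{i+1}=\mathcal P_{\mathcal X}(x_i-\eta_xg_i^x),\qquad y_{i+1}=\mathcal P_{\mathcal Y}(y_i+\eta_yg_i^y).\tag{2}$$
For the analysis, we let this process run forever.

## 4 Main Result

**Assumptions.** The only assumption is that DFG's *minimax mismatch coefficient* is finite:
$$C=\max\Big\{\max_q\min_{p\in\mathrm{BR}(q)}\big\|d_\rho^{p,q}/\rho\big\|_\infty,\ \max_p\min_{q\in\mathrm{BR}(p)}\big\|d_\rho^{p,q}/\rho\big\|_\infty\Big\}.$$
Here $\mathrm{BR}$ denotes the set of best responses and $0/0=0$, so $\rho$ need not have full support. Put $\mu=\zeta/C\le\zeta$. By (1),
$$\text{every policy of either player has a best response for which } m_\rho^{p,q}\le\rho/\mu.\tag{3}$$

**Theorem 1** (DFG). *Let $\epsilon>0$. Run (2) with $\eta_x\asymp\epsilon^{10.5}$, $\eta_y\asymp\epsilon^6$, $\varepsilon_x\asymp\epsilon$ and $\varepsilon_y\asymp\epsilon^2$, with the game-dependent factors given in Appendix A.2. Then*
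$$\mathbb E\Big[\frac1N\sum_{i=1}^N\max_qV(\pi_{x_i},q)\Big]-V^\star\le\epsilon\tag{4}$$
*for every $N\ge N_0$, where $N_0=O\big(C^{17.5}M^{9.5}S^8\zeta^{-47.5}\epsilon^{-12.5}\big)$.*

Two comments relate this to the explicit version in DFG's appendix, their Theorem 1a.

- Our episode bound has the same exponents of $\epsilon$ and $C$, and slightly smaller exponents of $M$ and $1/\zeta$.
- Our exponent of $S$ is larger than the $1.25$ printed there, but the printed dependence on $S$ is false. It gives $N\eta_x=O(\sqrt S)$ when the other parameters are fixed, which Proposition 1 rules out for $\epsilon=1/4$. The discrepancy arises because DFG prove gradient domination over the whole policy set, of diameter $\sqrt{2S}$, and apply it over a unit ball. Accounting for this replaces $C$ by $C\sqrt S$, up to a constant. Our proof covers their explicit parameter settings with that replacement.

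**Proposition 1.** *For every $S$ there is a game with $A=B=2$ and $\zeta=C=1$ in which, from the uniform initialization, the left side of (4) is at least $1/2-N\eta_x/S$.*

**Overview of techniques.** The first ingredient is a regret bound for projected stochastic gradient descent. The losses may be nonconvex and may change arbitrarily between rounds.

**Lemma 1** (Delayed deviations). *Let $\mathcal Z$ be compact and convex, let $\ell,\eta>0$, and let $z_{i+1}=\mathcal P_{\mathcal Z}(z_i-\eta g_i)$ with $\mathbb E\|g_i\|^2\le\sigma^2$. Suppose that the iterates $z_i$, losses $h_i:\mathcal Z\to[-H,H]$ and comparators $u_i\in\mathcal Z$ are adapted to a filtration $(\mathcal F_i)$, and that*
$$h_i(z_i)-h_i(u)\le\langle\mathbb E[g_i\mid\mathcal F_i],z_i-u\rangle+\ell\|z_i-u\|^2\quad\text{for all }u\in\mathcal Z.\tag{5}$$
*Let $I$ be uniform on $\{1,\dots,N\}$ and let $K$ be geometric on $\{0,1,\dots\}$ with mean $1/(2\ell\eta)$, independent of each other and of the process. Then*
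$$\mathbb E\,h_I(z_I)\le\mathbb E\,h_{I+K}(u_I)+\ell\,\mathbb E\|u_I-z_I\|^2+\frac{\eta\sigma^2}2+\frac H{\ell\eta N}.$$

The second ingredient supplies the comparators.

**Lemma 2** (Damped policy iteration). *For all policies $p,q$ there are policies $\bar p,\bar q$ such that, for all $\alpha,\beta\in[0,1]$,*

*(a)* $\ \Phi\big((1-\alpha)p+\alpha\bar p\big)\le\Phi(p)-\alpha\mu\,\big(\Phi(p)-V^\star\big)$,

*(b)* $\ V\big(p,(1-\beta)q+\beta\bar q\big)\ge V(p,q)+\beta\mu\,\big(\Phi(p)-V(p,q)\big)$.

The guarantee in (a) holds against every opponent, so the delay costs the min-player nothing. The guarantee in (b) holds against the current opponent, so it survives the delay if that opponent moves slowly. This is the only place where two timescales are used. Appendix A gives the complete proof.

## 5 Discussion

### 5.1 Beyond Stochastic Games

DFG deduce Theorem 1 from a guarantee for abstract minimax problems, their Theorem 2. We do not need that result, but it too follows from Lemma 1. We state it with the bias terms that appear in their full version and prove it in Appendix B.

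**Proposition 2.** *Let $\mathcal X,\mathcal Y$ be any compact convex sets. Let $f$ be $L$-Lipschitz with $\ell$-Lipschitz gradient near $\mathcal X\times\mathcal Y$, where $\ell\ge1$. Suppose that for some $\mu_x,\mu_y\in(0,1]$ and $b_x,b_y\in[0,1]$, every $(x,y)$ admits $\bar x\in\mathcal X$ and $\bar y\in\mathcal Y$, within distance $1$ of $x$ and $y$ respectively, such that*
$$\begin{aligned}\langle\nabla_xf(x,y),x-\bar x\rangle&\ge\mu_x\big(f(x,y)-\min f(\cdot,y)\big)-b_x,\\ \langle\nabla_yf(x,y),\bar y-y\rangle&\ge\mu_y\big(\max f(x,\cdot)-f(x,y)\big)-b_y.\end{aligned}$$
*For $\epsilon\in(0,1]$, run (2) with $\eta_x=\epsilon^8$, $\eta_y=\epsilon^4$ and unbiased gradient estimates of second moment at most $\sigma^2$. Then for $N\ge\epsilon^{-10}$,*
$$\mathbb E\Big[\frac1N\sum_{i=1}^N\max_yf(x_i,y)\Big]-\min_x\max_yf(x,y)=O\big(\epsilon+b_x+\sqrt{b_y}\big).$$
*The implied constant is polynomial in $L,\ell,\sigma,1/\mu_x,1/\mu_y$ and the diameters of the two sets.*

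### 5.2 Related Work

**Stochastic games.** Theorem 1 is due to DFG, and theirs is the only earlier proof of it that we know. Later guarantees, such as those of Chen et al. (2023) and, for robust MDPs, Lin et al. (2024), concern different algorithms.

Identity (6) below is the performance difference lemma of Kakade and Langford (2002), and Lemma 2(b) is their conservative policy iteration step. Lemma 2(a) applies the same damping to the iteration of Hoffman and Karp (1966). The estimates in Lemma 3 are standard, with versions in Agarwal et al. (2021) and DFG. We prove all of these here.

Lemma 2(a) replaces the transfer of gradient domination from $V(\cdot,q)$ to $\Phi$, which is delicate when best responses are not unique. Li (2025) discusses this point and suggests approximating the simplex by strictly convex sets. Kitamura et al. (2026) give counterexamples and sufficient conditions for robust MDPs.

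**Nonconvex optimization and regret.** DFG's analysis builds on Davis and Drusvyatskiy (2019) and Lin, Jin and Jordan (2020). Lemma 1 is related to both. For a fixed loss, optimizing its comparator produces the Moreau envelope used in the former. The latter freezes a comparator over blocks of rounds when the max-player's problem is concave. Fatkhullin, He and Hu (2024) bound the envelope without using gradient domination, for minimization under hidden convexity.

Our proof of Lemma 1 is the argument of Zinkevich (2003) with geometric weights. Using an earlier iterate as the comparator is familiar from Shamir and Zhang (2013). Ahn and Cutkosky (2024) use discounted regret in nonconvex optimization, for a learner that chooses increments. Cai et al. (2024, 2025) bound the regret of gradient descent against local and proximal deviations played without delay. In Lemma 1, the delay allows the deviation to be any adapted choice.

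### 5.3 Future Directions

We have not optimized the exponents, and the correct dependence on $S$ remains to be determined. Our argument controls a random iterate of the slower player. It does not address DFG's question about last-iterate convergence of the extragradient method with equal learning rates.

## A Proofs from Section 4

### A.1 Additional Notation

For $v\in\mathbb R^S$, let $Q_s^v$ be the matrix with entries $R(s,a,b)+\sum_{s'}P(s'\mid s,a,b)v(s')$. With the convention $v(s_{T+1})=0$, every trajectory satisfies $\sum_{t\le T}r_t-v(s_0)=\sum_{t\le T}\big(r_t+v(s_{t+1})-v(s_t)\big)$. Taking expectations gives
$$V_\nu(p,q)-\langle\nu,v\rangle=\sum_sm_\nu^{p,q}(s)\big(p_s^\top Q_s^vq_s-v(s)\big).\tag{6}$$

We also use the constants
$$L=\frac{\sqrt M}{\zeta^2},\qquad\ell=\frac M{\zeta^3},\qquad\sigma_x^2=\frac{24M^2}{\varepsilon_x\zeta^4},\qquad\sigma_y^2=\frac{24M^2}{\varepsilon_y\zeta^4}.$$
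They enter through the following estimates, which are proved in A.3.

**Lemma 3** (Regularity). *Let $g^x$ be sampled at $(x,y)$. The following hold, as do their counterparts for the max-player.*

*(a) $|V(p',q)-V(p,q)|\le\zeta^{-2}\max_s\|p'_s-p_s\|_1$. In particular, $f(\cdot,y)$ is $L$-Lipschitz.*

*(b) $|f(u,y)-f(x,y)-\langle\mathbb Eg^x,u-x\rangle|\le\ell\|u-x\|^2$ for all $u\in\mathcal X$.*

*(c) $\mathbb E\|g^x\|^2\le\sigma_x^2$.*

### A.2 Full Version of Theorem 1 and Proof

We may assume $\epsilon\le2/\zeta$, since otherwise (4) is trivial.

**Theorem 1a.** *Put $\delta_x=\dfrac{\mu^2\epsilon^2}{50\ell S}$ and $\delta_y=\dfrac{\mu^2\delta_x^2}{50\ell S}$. Then (4) holds whenever*

*(i) $\varepsilon_x\le\mu\zeta^2\epsilon/10$ and $\varepsilon_y\le\mu\zeta^2\delta_x/10$;*

*(ii) $\eta_x\sigma_x^2\le\delta_x$ and $\eta_y\sigma_y^2\le\delta_y$;*

*(iii) $\eta_x/\eta_y\le\ell\delta_y/(L\sigma_x)$;*

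*(iv) $N\ge1/\big(\zeta\ell\min\{\eta_x\delta_x,\eta_y\delta_y\}\big)$.*

**Proof.** Let $I$ be uniform on $\{1,\dots,N\}$, and define
$$\Gamma_x=\mathbb E\,\Phi(\pi_{x_I})-V^\star,\qquad\Gamma_y=\mathbb E\big[\Phi(\pi_{x_I})-f(x_I,y_I)\big].$$
We must show that $\Gamma_x\le\epsilon$. Set $\alpha=\mu\epsilon/(10\ell S)$ and $\beta=\mu\delta_x/(10\ell S)$. Both lie in $(0,1]$, and
$$2\ell S\alpha^2=\delta_x=\alpha\mu\epsilon/5,\qquad2\ell S\beta^2=\delta_y=\beta\mu\delta_x/5.\tag{7}$$

Let $\mathcal F_i$ be generated by the episodes before episode $i$. Take $\bar p_i,\bar q_i$ from Lemma 2 applied to $(\pi_{x_i},\pi_{y_i})$, and define
$$u_i=(1-\alpha)x_i+\alpha\bar p_i,\qquad w_i=(1-\beta)y_i+\beta\bar q_i.$$
These are adapted, being functions of iterates that take countably many values. They satisfy $\|u_i-x_i\|^2\le2S\alpha^2$ and $\|w_i-y_i\|^2\le2S\beta^2$.

At each state, $\pi_{u_i}$ is within $\ell_1$-distance $2\alpha\varepsilon_x$ of $(1-\alpha)\pi_{x_i}+\alpha\bar p_i$, and similarly for $\pi_{w_i}$. Lemmas 2 and 3(a) therefore give
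$$f(u_i,y)\le\Phi(\pi_{x_i})-\alpha\mu\big(\Phi(\pi_{x_i})-V^\star\big)+2\alpha\varepsilon_x/\zeta^2\quad\text{for every }y,\tag{8}$$
$$f(x_i,w_i)\ge f(x_i,y_i)+\beta\mu\big(\Phi(\pi_{x_i})-f(x_i,y_i)\big)-2\beta\varepsilon_y/\zeta^2.\tag{9}$$
By Lemma 3(b,c), Lemma 1 applies to both players with $H=1/\zeta$.

*The max-player.* Use the losses $h_i=-f(x_i,\cdot)$, gradient estimates $-g_i^y$ and comparators $w_i$. Each step of the min-player has expected length at most $\eta_x\sigma_x$, and the mean delay is $1/(2\ell\eta_y)$. Hence
$$\mathbb Ef(x_{I+K},w_I)\ge\mathbb Ef(x_I,w_I)-\frac{L\sigma_x\eta_x}{2\ell\eta_y}.$$
Combining this with Lemma 1 and (9),
$$\beta\mu\,\Gamma_y\le\frac{L\sigma_x\eta_x}{2\ell\eta_y}+\frac{2\beta\varepsilon_y}{\zeta^2}+2\ell S\beta^2+\frac{\eta_y\sigma_y^2}2+\frac1{\zeta\ell\eta_yN}.\tag{10}$$
By (i)–(iv) and (7), each of the five terms is at most $\delta_y=\beta\mu\delta_x/5$. Thus $\Gamma_y\le\delta_x$.

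*The min-player.* Use the losses $h_i=f(\cdot,y_i)$, gradient estimates $g_i^x$ and comparators $u_i$. Since (8) holds for every $y$, it bounds $h_{I+K}(u_I)$, and Lemma 1 gives
$$\alpha\mu\,\Gamma_x\le\Gamma_y+\frac{2\alpha\varepsilon_x}{\zeta^2}+2\ell S\alpha^2+\frac{\eta_x\sigma_x^2}2+\frac1{\zeta\ell\eta_xN}.\tag{11}$$
Each of the five terms is at most $\delta_x=\alpha\mu\epsilon/5$. Thus $\Gamma_x\le\epsilon$. ∎

**Parameter values.** To obtain Theorem 1, take equality in (i), in the second part of (ii), and in (iii). Up to absolute constants, this gives
$$\varepsilon_x\asymp\frac{\zeta^3\epsilon}C,\qquad\varepsilon_y\asymp\frac{\zeta^8\epsilon^2}{C^3MS},\qquad\eta_y\asymp\frac{\zeta^{27}\epsilon^6}{C^9M^6S^4},\qquad\eta_x\asymp\frac{\zeta^{44.5}\epsilon^{10.5}}{C^{15.5}M^{9.5}S^7}.$$
Here $\sigma_x\le\sigma_y$, $\eta_x\le\eta_y\delta_y$ and $\delta_y\le\delta_x\le1$. So the first part of (ii) holds, and (iv) becomes $N\ge50C^2S/(\zeta^3\epsilon^2\eta_x)$. This is the stated $N_0$.

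DFG's explicit settings, with $C\sqrt S$ in place of $C$ and suitable absolute constants, also satisfy (i)–(iv). Their exploration rates obey (i) and $\varepsilon_y\le\varepsilon_x$, and substitution gives
$$\eta_y\sigma_y^2\asymp\delta_y,\qquad\eta_x/\eta_y\asymp\ell\delta_y/(L\sigma_x),\qquad N\eta_x\asymp C^2MS^{1.5}/(\zeta^4\epsilon^2).$$

### A.3 Supporting Lemmas

**Proof of Lemma 1.** Let $\gamma=1/(1+2\ell\eta)$, so that $\Pr(K=k)=(1-\gamma)\gamma^k=2\ell\eta\gamma^{k+1}$. Fix $i$, and put
$$D_k=\mathbb E\|z_{i+k}-u_i\|^2,\qquad e_k=\mathbb E\big[h_{i+k}(z_{i+k})-h_{i+k}(u_i)\big].$$
Projection is nonexpansive and $u_i$ is $\mathcal F_{i+k}$-measurable, so (5) gives
$$D_{k+1}\le D_k-2\eta\,\mathbb E\langle g_{i+k},z_{i+k}-u_i\rangle+\eta^2\sigma^2\le D_k/\gamma-2\eta e_k+\eta^2\sigma^2.$$
Multiplying by $\ell\gamma^{k+1}$, we obtain
$$\Pr(K=k)\,\big(e_k-\eta\sigma^2/2\big)\le\ell\big(\gamma^kD_k-\gamma^{k+1}D_{k+1}\big).$$
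Sum over $k\ge0$ and average over $i$:
$$\mathbb E\,h_{I+K}(z_{I+K})\le\mathbb E\,h_{I+K}(u_I)+\ell\,\mathbb E\|u_I-z_I\|^2+\eta\sigma^2/2.$$
Shifting the window $\{1,\dots,N\}$ by $k$ replaces at most $k$ of its elements. So the left side differs from $\mathbb E\,h_I(z_I)$ by at most $2H\,\mathbb E[K]/N=H/(\ell\eta N)$. ∎

**Proof of Lemma 2.** (a) Let $v$ solve $v(s)=\max_b(p_s^\top Q_s^v)_b$ for all $s$. A solution exists because the right side is a $(1-\zeta)$-contraction in the maximum norm. By (6), $V(p,q')\le\langle\rho,v\rangle$ for every $q'$, with equality when $q'$ picks maximizing actions. Thus $\Phi(p)=\langle\rho,v\rangle$.

Let $(\bar p_s,\hat q_s)$ be a saddle point of the matrix game $Q_s^v$, and write its value as $v(s)-c(s)$. Since $p_s$ concedes at most $v(s)$ in this game, $c(s)\ge0$. The mixture $(1-\alpha)p_s+\alpha\bar p_s$ concedes at most $v(s)-\alpha c(s)$. So (6) and $m_\rho\ge\rho$ give
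$$\Phi\big((1-\alpha)p+\alpha\bar p\big)\le\Phi(p)-\alpha\langle\rho,c\rangle.$$
Now let $p'$ be a best response to $\hat q$ as in (3). Since $\hat q_s$ secures at least $v(s)-c(s)$, (6) gives
$$V^\star\ge\min V(\cdot,\hat q)=V(p',\hat q)\ge\Phi(p)-\langle\rho,c\rangle/\mu.$$
The two displays prove (a).

(b) This time let $v(s)=V_s(p,q)$, so that $v(s)=p_s^\top Q_s^vq_s$. Let $\bar q_s$ be a best reply to $p_s$ in the matrix game $Q_s^v$, with payoff $v(s)+c(s)$, where $c(s)\ge0$. By (6) and $m_\rho\ge\rho$,
$$V\big(p,(1-\beta)q+\beta\bar q\big)\ge V(p,q)+\beta\langle\rho,c\rangle.$$
Applying (6) to $p$ and a best response as in (3) gives $\Phi(p)\le V(p,q)+\langle\rho,c\rangle/\mu$. This proves (b). ∎

**Proof of Lemma 3.** By symmetry it suffices to treat the min-player.

(a) Let $v(s)=V_s(p,q)$, $v'(s)=V_s(p',q)$ and $\delta=\max_s\|p'_s-p_s\|_1$. Since $v'(s)=(p'_s)^\top Q_s^{v'}q_s$, applying (6) with $v'$ gives
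$$V_\nu(p',q)-V_\nu(p,q)=\sum_sm_\nu^{p,q}(s)\,(p'_s-p_s)^\top Q_s^{v'}q_s.\tag{12}$$
The entries of $Q_s^{v'}$ have absolute value at most $1+(1-\zeta)/\zeta=1/\zeta$. Hence (12) is at most $\delta/\zeta^2$ in absolute value, for every $\nu$. When $p=\pi_x$ and $p'=\pi_u$, we have $\delta\le\sqrt M\|u-x\|$.

(b) Take $p=\pi_x$, $p'=\pi_u$ and $q=\pi_y$. We have just shown that $\|v'-v\|_\infty\le\delta/\zeta^2$. So replacing $v'$ by $v$ in (12) changes the right side by at most $\delta^2/\zeta^3\le\ell\|u-x\|^2$. For $\nu=\rho$, the resulting expression is linear in $u-x$, so it is the derivative of $f(\cdot,y)$ at $x$ in the direction $u-x$.

This derivative also equals $\langle\mathbb Eg^x,u-x\rangle$. Indeed, $f$ is the sum over trajectories of probability times total reward, and the probability depends on $x$ only through the factor $\prod_t\pi_x(a_t\mid s_t)$. Differentiating term by term gives $\mathbb Eg^x$. This is justified because the terms with $T=t$ have gradients of total norm at most $(1-\zeta)^t(t+1)^2A/\varepsilon_x$, uniformly on $\mathcal X$.

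(c) By Cauchy–Schwarz, $\|g^x\|^2\le(T+1)^3\sum_{t\le T}\pi_x(a_t\mid s_t)^{-2}$. For each $t$,
$$\mathbb E\big[\mathbf 1\{T\ge t\}\,\pi_x(a_t\mid s_t)^{-2}\big]\le(1-\zeta)^t\max_s\sum_a\frac1{\pi_x(a\mid s)}\le(1-\zeta)^t\frac{A^2}{\varepsilon_x}.$$
Given $T\ge t$ and the history through $a_t$, the length $T+1$ is stochastically dominated by $t+G$, where $\Pr(G=j)=\zeta(1-\zeta)^{j-1}$ for $j\ge1$. Therefore
$$\mathbb E\|g^x\|^2\le\frac{A^2}{\varepsilon_x}\sum_{t\ge0,\,j\ge1}\zeta(1-\zeta)^{t+j-1}(t+j)^3=\frac{A^2}{\varepsilon_x}\sum_{n\ge1}\zeta(1-\zeta)^{n-1}n^4\le\frac{24A^2}{\varepsilon_x\zeta^4},$$
where the last step uses $n^4\le n(n+1)(n+2)(n+3)$. ∎

This completes the proof of Theorem 1.

### A.4 Proofs for Additional Results

**Proof of Proposition 1.** Let $\rho$ be uniform, let play always stop after one step, and let $R(s,a,b)=\mathbf 1\{a=1\}$. Then $\zeta=C=1$, $V^\star=0$, and $\Phi(\pi_x)=\frac1S\sum_s\pi_x(1\mid s)$, which is initially $1/2$. Each episode changes $x$ at only one state, and $\mathbb E\|g^x\|=1-\varepsilon_x\le1$. So $\mathbb E\,\Phi(\pi_{x_i})$ falls by at most $\eta_x/S$ per episode. ∎

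## B Proofs from Section 5.1

**Proof of Proposition 2.** Only the comparators change. Write $\Phi(x)=\max f(x,\cdot)$ and $\Phi^\star=\min\Phi$, and define $\Gamma_x,\Gamma_y$ as in A.2. After subtracting a constant, $|f|$ is at most $L$ times the sum of the diameters. Set $\alpha=\max\{\epsilon,\sqrt{b_y}\}$ and $\beta=\epsilon^2$.

For the max-player at $(x,y)$, take $w=y+\beta(\bar y-y)$. Smoothness gives
$$f(x,w)-\ell\|w-y\|^2\ge f(x,y)+\beta\mu_y\big(\Phi(x)-f(x,y)\big)-\beta b_y-2\ell\beta^2.$$

For the min-player at $x$, put $F(x',y)=f(x',y)+\ell\|x'-x\|^2$, which is strongly convex in $x'$. Let $\hat y$ maximize $\psi(y)=\min F(\cdot,y)$, and let $u$ be the unique minimizer of $F(\cdot,\hat y)$. Danskin's theorem states that when a continuously differentiable $F$ has a unique minimizer $u$ over a compact set at $\hat y$, then $\nabla\psi(\hat y)=\nabla_yF(u,\hat y)$. Hence $\langle\nabla_yf(u,\hat y),y-\hat y\rangle\le0$ for all $y\in\mathcal Y$, and the second hypothesis gives $\Phi(u)\le f(u,\hat y)+b_y/\mu_y$.

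With $\bar x$ chosen at $(x,\hat y)$, the first hypothesis gives
$$F(u,\hat y)\le F\big(x+\alpha(\bar x-x),\hat y\big)\le(1-\alpha\mu_x)f(x,\hat y)+\alpha\mu_x\min f(\cdot,\hat y)+\alpha b_x+2\ell\alpha^2.$$
Since $f(x,\hat y)\le\Phi(x)$ and $\min f(\cdot,\hat y)\le\Phi^\star$, we conclude that
$$\Phi(u)+\ell\|u-x\|^2\le\Phi(x)-\alpha\mu_x\big(\Phi(x)-\Phi^\star\big)+\alpha b_x+2\ell\alpha^2+b_y/\mu_y.$$

The inequalities for $u$ and $w$ are closed conditions on compact sets, so the comparators can be chosen measurably. Applying Lemma 1 as in (10) and (11) gives
$$\beta\mu_y\Gamma_y=O(\beta b_y+\epsilon^4),\qquad\alpha\mu_x\Gamma_x\le\Gamma_y+O(\alpha b_x+\alpha^2).$$
Thus $\Gamma_y=O(\alpha^2)$ and $\Gamma_x=O(\alpha+b_x)$. ∎
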